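\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[WLSE for the Heston process without ergodic theory]
{Weighted least squares for the subcritical Heston process without ergodic theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Du Roy de Chaumaray proved that a weighted least squares estimator of the four drift parameters of a subcritical Heston process is strongly consistent and asymptotically normal, whether or not the volatility reaches zero. We give a short proof of both results directly from It\^o's formula. The ergodic theorem for the volatility is replaced by the explicit solution of a first order linear differential equation. The proof uses no Markov property, recurrence, boundary classification, moment estimate or incomplete gamma function, and it quotes no martingale limit theorem.
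\end{abstract}

\maketitle

\section{Introduction}

In the Heston model \cite{Hes}, the variance of an asset is itself random. This allows the model to reproduce volatility smiles while option prices remain computable. The variance $X_t\geq 0$, which is a Cox--Ingersoll--Ross (CIR) process, and the log-price $Y_t$ solve
\begin{equation}\label{heston}
\left\lbrace
\begin{aligned}
\mathrm{d}X_t&=(a+bX_t)\dd t+2\sqrt{X_t}\dd B_t,\\
\mathrm{d}Y_t&=(\alpha+\beta X_t)\dd t+2\sqrt{X_t}\dd \wt{B}_t,
\end{aligned}
\right.
\end{equation}
starting from $(x_0,y_0)\in[0,\infty)\times\dR$. Here $\wt{B}=\rho B+\sqrt{1-\rho^2}\,W$, where $B$ and $W$ are independent Brownian motions and $|\rho|<1$. Throughout the paper, $a>0$, the real numbers $\alpha$ and $\beta$ are arbitrary, and the process is subcritical, that is, $b<0$.

One wishes to estimate $\theta=(a,b,\alpha,\beta)\tr$ from a trajectory observed on $[0,T]$. The maximum likelihood estimator, studied in \cite{Ov} and \cite{BP}, involves $\int_0^T X_t^{-1}\dd t$, which blows up in finite time when $a<2$. Adapting an idea of Wei and Winnicki \cite{WW}, du Roy de Chaumaray \cite{dRdC} replaced the weight $1/X_t$ by $1/C_t$, where $C_t=X_t+c$ and $c>0$ is fixed. With
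\[
h(x)=\frac{1}{x+c}\begin{pmatrix}1\\x\end{pmatrix}
\qquad\text{and}\qquad
\Gamma_T=\int_0^T\frac{1}{C_t}\begin{pmatrix}1&X_t\\X_t&X_t^2\end{pmatrix}\mathrm{d}t,
\]
her weighted least squares estimator (WLSE) is
\begin{equation}\label{est}
\wh{\theta}_T=\begin{pmatrix}\Gamma_T^{-1}&0\\0&\Gamma_T^{-1}\end{pmatrix}
\begin{pmatrix}\int_0^T h(X_t)\dd X_t\\[1ex] \int_0^T h(X_t)\dd Y_t\end{pmatrix}.
\end{equation}
She proved that it is strongly consistent and asymptotically normal for all $a>0$.

Her proof, the only one we know of, writes the error as an inverse matrix times a martingale. It then quotes three results: the almost sure ergodic theorem for the CIR process \cite[Lemma 3]{Ov}, the strong law for martingales, and the multivariate central limit theorem (CLT) for martingales. Barczy, Nyul and Pap \cite{BNP} rely on the same three results for the unweighted estimator.

The difficulty lies in the ergodic theorem, which comes from the theory of Markov processes. It can be derived from the recurrence theory of one-dimensional diffusions \cite[Chapter 1]{Kut}, where the boundary needs attention if $a<2$, or from a study of the transition semigroup and Foster--Lyapunov criteria \cite{BDLP}. Direct arguments, valid for all $a>0$, were given by Deelstra and Delbaen \cite{DD} for the time average of $X_t$, and by Dehtiar, Mishura and Ralchenko \cite{DMR} for that of $X_t^2$. They do not cover the average of $1/C_t$, which is needed here.

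Our aim is to remove Markov process theory from the proof. We keep the error decomposition of \cite{dRdC}. To find the time average of $g(X_t)$, we write down a bounded function $u$ such that $2xu'+(a+bx)u$ differs from $g$ by a constant, and we apply It\^o's formula to a primitive of $u$. This function is smooth across the origin, so it does not matter whether the process reaches zero. Everything else comes from one exponential local martingale. Apart from calculus and dominated convergence, we take for granted only It\^o's formula, the fact that a bounded local martingale has constant expectation, L\'evy's continuity theorem and Slutsky's lemma.

The devices themselves are classical. The equation for $u$ is the Stein equation of the Gamma distribution, and its solution is well known, see D\"obler and Peccati \cite{DP}. For the primitive of $u$, it is the Poisson equation, which is commonly used to study the fluctuations of a process already known to be ergodic \cite{Bha,Kut}. Martingale proofs of the convergence of empirical measures appear for instance in \cite{LP,PP}, where they are combined with tightness and an identification of the limit points. The two arguments in Lemma \ref{Lexp} are standard, see \cite{McK} and \cite[Chapter 1]{Kut}, and the conclusions of Lemma \ref{Lgrowth} are contained in \cite{DD}. Our contribution is to combine these devices into a short and complete proof.

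Section 2 states the results. Section 3 computes the limiting covariance in closed form and is not used afterwards. Section 4 contains three lemmas, from which the two theorems are deduced in Sections 5 and 6.

\section{Main results}

The two theorems below are Theorems 2.1 and 2.2 of \cite{dRdC}. All limits in $T$ are taken as $T\to\infty$.

\begin{thm}\label{T1}
For all $a>0$, $b<0$ and $c>0$, we have $\wh{\theta}_T\to\theta$ almost surely.
\end{thm}

Let $X$ be a random variable with the Gamma density
\[
f(x)=\frac{(-b/2)^{a/2}}{\Gamma(a/2)}\,x^{a/2-1}e^{bx/2},\qquad x>0,
\]
and put $C=X+c$. The function $2xf(x)$ tends to zero at $0$ and at infinity, and
\begin{equation}\label{pearson}
\bigl(2xf(x)\bigr)'=(a+bx)f(x).
\end{equation}
As $C$ is not constant, $\varphi=\dE[C]\,\dE[1/C]-1$ is positive by the Cauchy--Schwarz inequality. Define
\[
A=\frac{1}{\varphi}\begin{pmatrix}\dE[X^2/C]&-\dE[X/C]\\-\dE[X/C]&\dE[1/C]\end{pmatrix},
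\qquad
L=\begin{pmatrix}\dE[X/C^2]&\dE[X^2/C^2]\\ \dE[X^2/C^2]&\dE[X^3/C^2]\end{pmatrix}.
\]

\begin{thm}\label{T2}
For all $a>0$, $b<0$ and $c>0$,
\[
\sqrt{T}\bigl(\wh{\theta}_T-\theta\bigr)\xrightarrow{\cL}\cN(0,4\Lambda),
\qquad\text{where}\qquad
\Lambda=\begin{pmatrix}ALA&\rho ALA\\ \rho ALA&ALA\end{pmatrix}.
\]
\end{thm}

The first two coordinates give the corresponding result for the CIR process.

\begin{cor}
The WLSE of $(a,b)$ is strongly consistent, and it is asymptotically normal at rate $\sqrt{T}$ with covariance $4ALA$.
\end{cor}

\begin{rem}
We never use that $f$ is the limiting or the invariant density of $(X_t)$, nor that \eqref{heston} has a unique solution. The proof applies unchanged to any continuous adapted solution with $X_t\geq0$, even if the initial state is random and has no moments.
\end{rem}

\section{Asymptotic variance}

The covariance depends on a single integral, $\psi=c\,\dE[1/C]$. Since $\dE[X]=-a/b$, we have $\varphi=\psi\,(1-a/(bc))-1$. These two constants are called $\psi_c$ and $\varphi_c$ in \cite{dRdC}.

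\begin{prop}
We have
\[
ALA=\frac{1}{\varphi^2}\begin{pmatrix}
\dfrac{a}{b}(1-\psi)^2-\dfrac{a^2}{2b}\varphi&(1-\psi)^2-\dfrac{a}{2}\varphi\\[2ex]
(1-\psi)^2-\dfrac{a}{2}\varphi&\dfrac{\psi}{c}(\varphi+\psi-1)-\dfrac{b}{2}\varphi
\end{pmatrix}.
\]
\end{prop}

\begin{proof}
Note that $\dE[X/C]=1-\psi$ and $h(X)=(0,1)\tr+(1,-c)\tr/C$. Hence $\varphi Ah(X)=v+w/C$, with $v=(\psi-1,\psi/c)\tr$ and $w=(-a/b,-1)\tr$. As $L=\dE[Xh(X)h(X)\tr]$, it follows that
\[
\varphi^2ALA=-\frac{a}{b}\,vv\tr+(1-\psi)(vw\tr+wv\tr)+\dE[X/C^2]\,ww\tr.
\]
An integration by parts using \eqref{pearson} gives $2\,\dE[X/C^2]=\dE[(a+bX)/C]$. This equals $-b\varphi$, because $a+bX=b(C-\dE[C])$. It remains to read off the entries.
\end{proof}

\begin{rem}
The diagonal entries differ from those in Remark 2.1 of the arXiv version of \cite{dRdC}. Lemma 4.1(vi) of that version contains a slip and should read
\[
\dE[X^3/C^2]=\frac{c}{2}(a+4-bc)\psi-2c+\frac{bc^2}{2}-\frac{a}{b}.
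\]
The statements of the two theorems are not affected.
\end{rem}

\section{Technical Lemmas}

The first lemma contains all that we need about martingales.

\begin{lem}\label{Lexp}
Let $Z$ be a real continuous local martingale with $Z_0=0$.
\begin{enumerate}
\item[(i)] For each $\varepsilon>0$, we have $\sup_{t\geq0}\bigl(|Z_t|-\varepsilon\langle Z\rangle_t\bigr)<\infty$ a.s. In particular, if $\langle Z\rangle_T=O(T)$ a.s., then $Z_T=o(T)$ a.s.
\item[(ii)] If $\langle Z\rangle_T/T$ converges a.s. to a constant $\sigma^2$, then $\dE\bigl[e^{iZ_T/\sqrt{T}}\bigr]\to e^{-\sigma^2/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\lambda\in\mathbb{C}$, It\^o's formula shows that $\cE_t=\exp(\lambda Z_t-\lambda^2\langle Z\rangle_t/2)$ is a local martingale. Thus $\dE[\cE_{t\wedge\tau}]=1$ whenever $\cE$ is bounded by a constant up to the stopping time $\tau$.

\textit{(i)} Take $\lambda=\pm2\varepsilon$, and let $\tau$ be the first time at which $\cE$ reaches $r>1$. As $\cE$ is positive, $r\,\dP(\tau\leq t)\leq1$ for all $t$, so $\dP(\sup_t\cE_t>r)\leq1/r$. Hence $\log\cE_t=2\varepsilon(\pm Z_t-\varepsilon\langle Z\rangle_t)$ is a.s. bounded above. For the second claim, divide by $T$ and let $\varepsilon$ tend to zero along a sequence.

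\textit{(ii)} Take $\lambda=i/\sqrt{T}$, and let $\tau$ be the first time at which $\langle Z\rangle$ reaches $(\sigma^2+1)T$. Up to that time, $|\cE|\leq e^{(\sigma^2+1)/2}$. Almost surely, $\tau>T$ for all large $T$, and then
\[
\bigl|\cE_{T\wedge\tau}-e^{\sigma^2/2}e^{iZ_T/\sqrt{T}}\bigr|
=\bigl|e^{\langle Z\rangle_T/(2T)}-e^{\sigma^2/2}\bigr|\longrightarrow0.
\]
Since $\dE[\cE_{T\wedge\tau}]=1$, dominated convergence gives the result.
\end{proof}

Next, the sign of $b$ gives two rough bounds on the trajectory. Put $I_T=\int_0^TX_t\dd t$.

\begin{lem}\label{Lgrowth}
Almost surely, $I_T=O(T)$ and $X_T=o(T)$.
\end{lem}

\begin{proof}
Let $Z_T=2\int_0^T\sqrt{X_t}\dd B_t$, so that $\langle Z\rangle_T=4I_T$. Lemma \ref{Lexp}(i) with $\varepsilon=-b/8$ provides a finite random variable $K$ such that, for all $T$,
\[
0\leq X_T=x_0+aT+bI_T+Z_T\leq K+aT+\frac{b}{2}I_T.
\]
As $b<0$, we get $I_T=O(T)$, and therefore $Z_T=o(T)$.

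Now put $r=\max(x_0,-a/b)$, and let $s$ be the last time in $[0,T]$ at which $X_s\leq r$. The drift $a+bX_t$ is negative on $(s,T]$, so
\[
X_T\leq r+Z_T-Z_s\leq r+2\max_{t\leq T}|Z_t|=o(T).\qedhere
\]
\end{proof}

The last lemma takes the place of the ergodic theorem.

\begin{lem}\label{Lavg}
Let $g$ be continuously differentiable on $(-c,\infty)$, and suppose that $g(x)/x$ has a finite limit as $x\to\infty$. Then
\[
\frac{1}{T}\int_0^Tg(X_t)\dd t\xrightarrow{a.s.}\dE[g(X)].
\]
\end{lem}

\begin{proof}
After subtracting a constant, we may assume that $\dE[g(X)]=0$. For $x>0$, set
\begin{equation}\label{defu}
u(x)=\frac{\int_0^xg(y)f(y)\dd y}{2xf(x)}
=\frac12\int_0^1g(sx)\,e^{b(s-1)x/2}\,s^{a/2-1}\dd s.
\end{equation}
Since $s^{a/2-1}$ is integrable on $(0,1)$, differentiation under the integral sign shows that the last expression defines a continuously differentiable function on all of $(-c,\infty)$. Differentiating $2xf(x)u(x)$ and using \eqref{pearson}, we find that
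\begin{equation}\label{stein}
2xu'(x)+(a+bx)u(x)=g(x)
\end{equation}
for $x>0$, and by continuity for $x=0$.

As $x\to\infty$, the numerator and the denominator in \eqref{defu} both tend to zero. The ratio of their derivatives is $g(x)/(a+bx)$, which has a finite limit. By l'H\^opital's rule $u$ has the same limit, so $u$ is bounded on $[0,\infty)$.

Let $F$ be a primitive of $u$. It\^o's formula and \eqref{stein} give
\[
\int_0^Tg(X_t)\dd t=F(X_T)-F(x_0)-2\int_0^Tu(X_t)\sqrt{X_t}\dd B_t.
\]
As $u$ is bounded, $F(X_T)-F(x_0)=O(X_T+x_0)$, and the stochastic integral has increasing process $O(I_T)$. By Lemmas \ref{Lgrowth} and \ref{Lexp}(i), both terms are a.s. $o(T)$.
\end{proof}

\section{Proof of the strong consistency}

We first check that \eqref{est} is well defined. Adding $c$ times the first row of $\Gamma_T$ to the second, and doing the same with the columns, gives
\[
\det\Gamma_T=\int_0^TC_t\dd t\int_0^T\frac{\mathrm{d}t}{C_t}-T^2.
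\]
By the Cauchy--Schwarz inequality, this is positive unless $(X_t)$ is constant on $[0,T]$. That event has probability zero: on it the quadratic variation $4I_T$ vanishes, and \eqref{heston} reduces to $0=aT$.

As in \cite{dRdC}, inserting \eqref{heston} into \eqref{est} yields
\begin{equation}\label{error}
\wh{\theta}_T-\theta=\begin{pmatrix}T\Gamma_T^{-1}&0\\0&T\Gamma_T^{-1}\end{pmatrix}\frac{\cM_T}{T},
\qquad
\cM_T=2\begin{pmatrix}\int_0^T\sqrt{X_t}\,h(X_t)\dd B_t\\[1ex] \int_0^T\sqrt{X_t}\,h(X_t)\dd\wt{B}_t\end{pmatrix}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
Lemma \ref{Lavg} applies to $x^k/(x+c)$ for $k=0,1,2$, so
\[
\frac{\Gamma_T}{T}\xrightarrow{a.s.}\begin{pmatrix}\dE[1/C]&\dE[X/C]\\ \dE[X/C]&\dE[X^2/C]\end{pmatrix}.
\]
The same row and column operations show that the limit has determinant $\varphi>0$. Its inverse is therefore $A$, and
\begin{equation}\label{cvA}
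T\Gamma_T^{-1}\xrightarrow{a.s.}A.
\end{equation}
Since $h$ is bounded on $[0,\infty)$, each coordinate of $\cM_T$ has increasing process $O(I_T)$. Lemmas \ref{Lgrowth} and \ref{Lexp}(i) give $\cM_T/T\to0$ a.s., and we conclude by \eqref{error}.
\end{proof}

\section{Proof of the asymptotic normality}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $L_T=T^{-1}\int_0^TX_t\,h(X_t)h(X_t)\tr\dd t$. Lemma \ref{Lavg} applies to $x^k/(x+c)^2$ for $k=1,2,3$, so $L_T\to L$ a.s. Since $\langle B,\wt{B}\rangle_t=\rho t$,
\[
\frac{\langle\cM\rangle_T}{T}=4\begin{pmatrix}L_T&\rho L_T\\ \rho L_T&L_T\end{pmatrix}
\xrightarrow{a.s.}S=4\begin{pmatrix}L&\rho L\\ \rho L&L\end{pmatrix}.
\]
For $\xi\in\dR^4$, Lemma \ref{Lexp}(ii) with $Z=\xi\tr\cM$ gives
\[
\dE\bigl[\exp\bigl(i\,\xi\tr\cM_T/\sqrt{T}\bigr)\bigr]\longrightarrow\exp\bigl(-\xi\tr S\xi/2\bigr).
\]
By L\'evy's continuity theorem, $\cM_T/\sqrt{T}$ converges in distribution to $\cN(0,S)$. By \eqref{error}, \eqref{cvA} and Slutsky's lemma, $\sqrt{T}(\wh{\theta}_T-\theta)$ converges in distribution to a centered Gaussian vector. As $A$ is symmetric, its covariance is
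\[
\begin{pmatrix}A&0\\0&A\end{pmatrix}S\begin{pmatrix}A&0\\0&A\end{pmatrix}=4\Lambda.\qedhere
\]
\end{proof}

\end{document}
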